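# Maximal-breakdown versions of $Q_n$ with polylogarithmic update time on integer data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The scale estimator $Q_n$ is an order statistic of the interpoint distances, and about $n/2$ consecutive ranks give it the maximal breakdown point. We show that, for $b$-bit integer data, a number between the first and the last of these order statistics can be maintained in a moving window in time polynomial in $b$ and $\log n$ per observation. The answer is always correct, and the time bound holds with high probability for every input. A deterministic variant takes $n^{o(1)}$ time when $b=O(\log n)$, and a Monte Carlo variant for real data takes $O(n^{1/3}\log^3 n)$ time. Under the 3SUM-Indexing conjecture, polylogarithmic time is impossible if only $n^{1-\alpha}$ ranks are allowed. The algorithms extend to higher-order analogues of $Q_n$. These have gaussian efficiency above 95% and, at large samples with distinct nonzero distances, maximal breakdown point.

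## 1. INTRODUCTION

The estimator $Q_n$ of Rousseeuw and Croux (1993) has the same breakdown point as the median absolute deviation (MAD), uses no location estimate, and raises the gaussian efficiency from 37% to 82%. Croux and Rousseeuw (1992) showed that these advantages are cheap for a single sample, by computing $Q_n$ in $O(n\log n)$ time with the method of Johnson and Mizoguchi (1978).

In a moving window the comparison has been much less favorable. The MAD can be updated in $O(\log^2 n)$ time with a balanced tree, whereas all published methods for $Q_n$ that we know of need at least linear time in the worst case. The method of Nunkesser, Schettlinger and Fried (2008), which is designed to be fast for stationary data, may take $O(n\log n)$ time. Cafaro et al. (2021) obtain $O(n)$, and Nunkesser (2026) improves the speed in practice. Even the approximate method of Epicoco et al. (2022) handles the $n-1$ distances of each new point.

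Our starting point is Proposition 2 of Croux and Rousseeuw (1992), according to which $\lfloor n/2\rfloor$ different ranks yield the maximal breakdown point. This is a small amount of freedom, since moving one observation can shift a rank by $n-1$. We show that it nevertheless reduces the update time from linear to polylogarithmic, for integer data of polylogarithmic bit length. No distributional assumption is made. The answer need not equal the usual $Q_n$, but it is always enclosed between two of these order statistics. It therefore has the same finite-sample breakdown point and the same gaussian limit distribution.

Section 2 proves this for the order statistics of any fixed integer linear combination of $m$ observations, together with slower variants that are deterministic or accept real data. Section 3 uses this generality for location-free estimators that consist of a single order statistic and have gaussian efficiency at least $1-1/m^2$. Section 4 shows that, under a known conjecture, the rank tolerance for $Q_n$ cannot be reduced by any power of $n$. The results are asymptotic, and the algorithms have not been implemented.

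## 2. THE ESTIMATOR $Q_n$

**Definition and breakdown point:** Let $D_{(1)}\le D_{(2)}\le\dots$ be the ordered distances $\{|x_i-x_j|;\ i<j\}$, and put $h=\lfloor n/2\rfloor+1$. Apart from a finite-sample correction, $Q_n=\gamma D_{(k)}$ with $k=\binom h2$ and $\gamma=1/(\sqrt2\,\Phi^{-1}(5/8))$. Croux and Rousseeuw (1992, Proposition 2) state the following for samples without ties and for

$$\binom{h-1}{2}+1\le k\le\binom h2 .$$

It takes $\lfloor (n+1)/2\rfloor$ replaced observations to drive $D_{(k)}$ to infinity, and $\lfloor n/2\rfloor$ to drive it to zero. The resulting breakdown point $\lfloor n/2\rfloor/n$ is the largest possible for an equivariant scale estimator.

We call $\gamma q$ a *version* of $Q_n$ if

$$D_{\left(\binom{h-1}{2}+1\right)}\le q\le D_{\left(\binom h2\right)}. \tag{1}$$

The number $q$ may depend on random choices and on earlier windows, and it need not be exactly equivariant. However, it cannot explode or implode unless one of the two bounds in (1) does.

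**The updating problem:** The sample is initially empty and never holds more than $N\ge2$ observations. An *update* inserts or deletes one observation, and may depend on earlier answers. Shifting a window takes two updates.

Fix integers $a_1,\dots,a_m$. For the current sample $x_1,\dots,x_n$, let $W_{(1)}\le W_{(2)}\le\dots$ be the ordered values of

$$a_1x_{i_1}+\dots+a_mx_{i_m},\qquad i_1,\dots,i_m\ \text{distinct}. \tag{2}$$

There are $(n)_m=n(n-1)\cdots(n-m+1)$ of them. Choose $0<\varepsilon\le1$ and put

$$E=\lfloor\varepsilon N^{m-1}\rfloor,\qquad \Lambda=\lceil\log_2(N/\varepsilon)\rceil .$$

By *integer data* we mean integers with $|x_i|<2^b$, where $b\ge1$. We then write $L=b+\Lambda$ and count operations on $O(L)$-bit integers. For *real data* we count additions, subtractions and comparisons of reals, and operations on $O(\Lambda)$-bit integers. Drawing a random integer counts as one operation.

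"With high probability" means with probability at least $1-N^{-c}$, for any fixed $c$. Implied constants may depend on $c$, $m$ and the $a_s$.

**Theorem 1.** *The sample can be maintained so that, given any $k$ with $E<k\le(n)_m$, a number $q$ with*

$$W_{(k-E)}\le q\le W_{(k)} \tag{3}$$

*is found in $O(\Lambda^4)$ time, with any one of the following guarantees.*

*(a) For integer data, (3) always holds, and each update takes $O(L^9/\varepsilon)$ time with high probability.*

*(b) For integer data, the algorithm is deterministic and each update takes $\varepsilon^{-1}L^{O(1)}2^{O(\sqrt{\Lambda\log L})}$ time.*

*(c) For real data, each update takes $O(\varepsilon^{-4/3}N^{1/3}\Lambda^3)$ time, and each answer satisfies (3) with high probability.*

*In each case the storage is at most $O(N)$ times the stated update time.*

For $(a_1,a_2)=(1,-1)$ we have $D_{(k)}=W_{(\binom n2+k)}$. Taking $N=n$ and $\varepsilon=1/4$ gives $E=\lfloor n/4\rfloor\le h-2$, so that (3) implies (1). This proves:

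**Corollary 1.** *In a moving window of $n$ integers of $b$ bits, a version of $Q_n$ can be maintained without error, each shift taking $O((b+\log n)^9)$ time with high probability.*

**A naive algorithm:** We must know the proportion of distances below a threshold to within about $1/n$. Plain sampling of pairs needs order $n^2$ draws for this. Recomputing only occasionally does not help either, because one shift of the window can use up the whole tolerance.

**An efficient algorithm:** The algorithm rests on two facts. First, the distribution of the $K^2$ sums of two integer arrays of length $K$ can be found to accuracy $O(1/K)$ in time nearly linear in $K$. Second, a batch of $K$ updates affects only $O(KN^{m-1})$ of the values (2), so its effect is needed only to relative accuracy about $1/K$. For this purpose the whole sample may be replaced by about $K$ of its order statistics. Each batch thus costs nearly linear time in its own length, however large the sample is.

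Several ingredients are known. The multiplicities of individual sums can be approximated by reduction modulo a prime and the fast Fourier transform. The closest results of this kind are those of Fischer, Jin and Xu (2025, Theorem 1.9) and Fischer, Kirkpatrick and Nakos (2026). Cormode and Muthukrishnan (2005) obtain quantiles from approximate multiplicities, and Vassilevska Williams and Williams (2013) replace an inequality between sums by a few equalities. Building a modulus greedily from small primes follows Chan and Lewenstein (2015), and the stratified sampling in part (c) goes back to Haber (1966). Our schedule of batches is of the type introduced by Bentley and Saxe (1980) and Overmars and van Leeuwen (1981). Estimating small increments with lower relative accuracy is the idea behind the difference estimators of Woodruff and Zhou (2021).

**Summarizing the sums of 2 arrays:** Write $F_Y$ for the empirical distribution function of a multiset $Y$, and $\|\cdot\|$ for the supremum norm. Sums of multisets are taken with multiplicities. The *$K$-skeleton* of a nonempty $Y$ consists of its order statistics of ranks $\lceil i|Y|/K\rceil$ for $i=1,\dots,K$. Its distribution function is $\lfloor KF_Y\rfloor/K$, which is within $1/K$ of $F_Y$.

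**Lemma 1.** *Let $A$ and $B$ be arrays of $K\ge2$ numbers, where $\log K=O(\Lambda)$. A sorted array $C$ of length $K$ with $\|F_C-F_{A+B}\|\le2/K$ can be computed as follows.*

*(a) For integers of $O(L)$ bits: without error, in $O(KL^7)$ time with high probability.*

*(b) For such integers: deterministically, in $KL^{O(1)}2^{O(\sqrt{\Lambda\log L})}$ time.*

*(c) For reals: in $O(K^{4/3}\Lambda^{5/3})$ time, correctly with high probability.*

*In (a) and (b) the entries of $C$ are integers of $O(L)$ bits.*

*Proof.* Put $F=F_{A+B}$. For (a) and (b), translate the arrays so that their entries lie in $[0,2^\beta)$, with $\beta=O(L)$. We say that an integer threshold $r\in[0,2^{\beta+1})$ is *settled* once we have a number $\tilde F$ that is known to satisfy $F(r)\le\tilde F\le F(r)+1/K$.

*Step 1: It suffices to settle $\beta+1$ successive lists of $K$ thresholds.* For each $i=1,\dots,K$ we maintain integers $l_i<c_i$ with

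$$F(l_i)<i/K,\qquad F(c_i)\ge(i-1)/K,$$

starting from $l_i=-1$ and $c_i=2^{\beta+1}-1$. In each round we settle the $K$ midpoints. A midpoint replaces $l_i$ if $\tilde F<i/K$, and replaces $c_i$ otherwise. After $\beta+1$ rounds we have $l_i=c_i-1$.

For any integer $r$, the inequality $i\le KF(r)$ now implies $c_i\le r$, and $c_i\le r$ implies $i\le KF(r)+1$. Hence the sorted $c_i$ form an array $C$ with $\|F_C-F\|\le1/K$.

*Step 2: From an inequality to equalities.* Let $x[\ell]$ be the binary digit of $x$ at position $\ell$. For $x\in A$, $y\in B$ and a threshold $r$, put

$$z_\ell=\lfloor x/2^\ell\rfloor+\lfloor y/2^\ell\rfloor-\lfloor r/2^\ell\rfloor .$$

Then $z_{\beta+1}=0$, $z_0=x+y-r$, and

$$z_\ell=2z_{\ell+1}+x[\ell]+y[\ell]-r[\ell].$$

Thus $z_{\ell+1}\ge1$ implies $z_\ell\ge1$, and $z_{\ell+1}\le-2$ implies $z_\ell\le-2$. It follows that exactly one level $\ell\in\{0,\dots,\beta\}$ satisfies

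$$z_{\ell+1}\in\{-1,0\}\quad\text{and}\quad\big(\ell=0\ \text{ or }\ z_\ell\notin\{-1,0\}\big). \tag{4}$$

At this level, $x+y\le r$ if and only if $z_\ell\le0$.

Define $\psi_\ell(x)=3\lfloor x/2^{\ell+1}\rfloor+x[\ell]$, which does not depend on $r$. Then

$$\psi_\ell(x)+\psi_\ell(y)=3\big(z_{\ell+1}+\lfloor r/2^{\ell+1}\rfloor\big)+x[\ell]+y[\ell].$$

Since $0\le x[\ell]+y[\ell]\le2$, this number and $r$ determine both $z_{\ell+1}$ and $z_\ell$. Only six of its values are compatible with $z_{\ell+1}\in\{-1,0\}$.

We can therefore list two disjoint sets $T^-_\ell(r)$ and $T^+_\ell(r)$, with at most six elements together, that have the following property. The number $\psi_\ell(x)+\psi_\ell(y)$ lies in $T_\ell^-(r)$ exactly when (4) holds and $x+y\le r$. It lies in $T_\ell^+(r)$ exactly when (4) holds and $x+y>r$.

*Step 3: Counting modulo $M$, with a certificate.* For an integer $M\ge1$ let

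$$U_M^\pm(r)=\sum_{\ell=0}^{\beta}\ \sum_{v\in T^\pm_\ell(r)}\#\{(x,y)\in A\times B;\ \psi_\ell(x)+\psi_\ell(y)\equiv v \pmod M\}.$$

For each $\ell$, the counts for all residues form the cyclic convolution of two histograms of length $M$. When $\log M=O(L)$, the fast Fourier transform with $O(L)$ bits of precision gives all these tables exactly in $O(L(K+M\log M))$ time. Afterwards $U_M^\pm(r)$ costs $O(L)$ time per threshold.

The sum $U_M^-(r)+U_M^+(r)$ counts the quadruples $(\ell,v,x,y)$ for which $M$ divides $d=\psi_\ell(x)+\psi_\ell(y)-v$. By Step 2, each pair $(x,y)$ contributes exactly one quadruple with $d=0$. Hence

$$\Gamma_M(r)=U_M^-(r)+U_M^+(r)-K^2$$

counts the quadruples in which $d$ is a nonzero multiple of $M$, and

$$K^2F(r)\le U_M^-(r)\le K^2F(r)+\Gamma_M(r).$$

The error bound $\Gamma_M(r)$ is thus computed exactly. Whenever $\Gamma_M(r)\le K$, the threshold $r$ is settled by $\tilde F=U_M^-(r)/K^2$.

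Clearly $\Gamma_1(r)\le6(\beta+1)K^2$. Also $|d|\le2^{\beta+3}$, so a nonzero integer $d/M$ has at most $\omega=\beta+3$ prime divisors. If $p_1,\dots,p_P$ are the first $P$ primes, we obtain

$$\frac1P\sum_{i=1}^P\Gamma_{Mp_i}(r)\le\frac{\omega}{P}\,\Gamma_M(r). \tag{5}$$

We have $p_P=O(P\log P)$, and sieving these primes costs no more than the bound for one set of tables with modulus $p_P$.

*Step 4: Proof of (a).* Take $P=12\,\omega(\beta+1)K$ and draw $p$ uniformly from the first $P$ primes. By (5) with $M=1$, the mean of $\Gamma_p(r)$ is at most $K/2$. So $p$ settles a given $r$ with probability at least $1/2$.

We draw independent primes until the whole list is settled. The probability that $s$ draws do not suffice is at most $K2^{-s}$. Therefore $O(L)$ draws suffice in each of the $\beta+1$ rounds, with high probability. Since $p=O(KL^3)$, a draw costs $O(KL^5)$ time, and the total is $O(KL^7)$.

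*Step 5: Proof of (b).* Put $S=L\,2^{\lceil\sqrt{\Lambda\log_2 L}\rceil}$ and $P=\omega S$. Starting from $M=1$, try all of $Mp_1,\dots,Mp_P$, and replace $M$ by the one that minimizes the sum of $\Gamma$ over the unsettled thresholds. By (5), this divides the sum by at least $S$.

Do this $s$ times, where $s$ is the least integer with $S^s\ge12(\beta+1)K$. The average of $\Gamma_M$ over these thresholds is then at most $K/2$, so at least half of them become settled. We have $s=O(1+\sqrt{\Lambda/\log L})$ and $p_P\le SL^{O(1)}$. Thus every modulus tried is at most

$$p_P^{\,s}\le12(\beta+1)KS\,L^{O(s)}=KL^{O(1)}2^{O(\sqrt{\Lambda\log L})}.$$

We try $sP$ moduli per halving, and there are $O(L)$ halvings in each of $O(L)$ rounds. This gives (b).

*Step 6: Proof of (c).* Let $G=\lceil(c'K^2\Lambda)^{1/3}\rceil$ for a large constant $c'$. Sort $A$, repeat each entry $G$ times, and cut the result into $G$ consecutive blocks of length $K$. This is done by index arithmetic, without storing the long array. Do the same for $B$.

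For each of the $G^2$ pairs of blocks, independently draw a uniform entry from each block and add the two. Let $\hat F$ be the distribution function of these sums. Then $\hat F(r)$ is an average of $G^2$ independent indicators and has mean $F(r)$.

If the pair of blocks $(i,j)$ contains a sum larger than $r$, then all sums in the pairs $(i+e,j+e)$ with $e\ge1$ are larger than $r$. So each diagonal contains at most one nonconstant indicator, and there are fewer than $2G$ in all. Hoeffding's (1963) inequality yields

$$\Pr\big(|\hat F(r)-F(r)|>1/K\big)\le2\exp(-G^3/K^2)\le2e^{-c'\Lambda}.$$

Both functions jump only at the $K^2$ sums, so $\|\hat F-F\|\le1/K$ with high probability. We sort the sampled sums in $O(G^2\log G)=O(K^{4/3}\Lambda^{5/3})$ time and return their $K$-skeleton. ∎

Convolution with a probability distribution does not increase $\|\cdot\|$. Given nonempty multisets $Y_1,\dots,Y_m$, we may therefore replace each by its $K$-skeleton and apply Lemma 1 $m-1$ times. The resulting array $C$ satisfies

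$$\|F_C-F_{Y_1+\dots+Y_m}\|\le 3m/K. \tag{6}$$

Write $\langle Y_1,\dots,Y_m\rangle(r)$ for the number of sums $y_1+\dots+y_m\le r$. We call $|Y_1|\cdots|Y_m|\,F_C$ a *summary* of this function. If some $Y_s$ is empty, the summary is zero.

**Updating the summaries:** We can now give the complete algorithm.

*Proof of Theorem 1.* Let $X_t$ be the sample after $t$ updates, with $X_t$ empty for $t\le0$. We first allow repeated indices and approximate

$$V_t=\langle a_1X_t,\dots,a_mX_t\rangle$$

to within $\varepsilon'N^{m-1}$, where $\varepsilon'=\varepsilon/(2\,m!)$.

*Batches.* Let $I^+$ and $I^-$ be the multisets inserted and deleted during $(\tau',\tau]$. The counting measure of $X_\tau$ is that of $X_{\tau'}$, plus that of $I^+$, minus that of $I^-$. Since $\langle\cdots\rangle$ is linear in each counting measure, telescoping gives

$$V_\tau-V_{\tau'}=\sum_{s=1}^m\sum_{\pm}\pm\,\langle a_1X_\tau,\dots,a_{s-1}X_\tau,\ a_sI^\pm,\ a_{s+1}X_{\tau'},\dots,a_mX_{\tau'}\rangle. \tag{7}$$

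Together, these $2m$ terms involve at most $m(\tau-\tau')N^{m-1}$ sums.

Put $J=\lceil\log_2N\rceil$ and $K_0=\lceil3m^2(2J+2)/\varepsilon'\rceil$. For each level $0\le j\le J$ and each positive multiple $\tau$ of $2^j$ we define a *job* $(j,\tau)$, which uses $K=2^jK_0$. If $j<J$, the job summarizes the terms of (7) with $\tau'=\tau-2^j$. If $j=J$, it summarizes $V_\tau$, which involves at most $N^m\le2^JN^{m-1}$ sums. By (6), the error of any job is uniformly at most

$$3m^2N^{m-1}/K_0\le\varepsilon'N^{m-1}/(2J+2). \tag{8}$$

Each level keeps two balanced search trees with subtree sizes. A job first advances these to $X_\tau$ and $X_{\tau-2^j}$, by replaying at most $2^j$ updates in each from a record of the last $3\cdot2^J$ updates. It then sorts $I^\pm$ and reads off the skeletons. This takes $O(K\log N)$ time, so the cost of a job is bounded by that of $O(1)$ calls to Lemma 1.

*Schedule.* Job $(0,\tau)$ is carried out during update $\tau$. For $j\ge1$, the time that Lemma 1 allows for job $(j,\tau)$ is spread evenly over the updates $\tau+1,\dots,\tau+2^j$. If a job in case (a) is unfinished at its deadline, we finish it then, which affects the time but not the answer.

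At time $t$ put $t_j=2^j(\lfloor t/2^j\rfloor-1)$. Then $t_0=t-1$, $t_j\le t-2^j$, and $t_j-t_{j+1}\in\{2^j,2^{j+1}\}$. Consider the identity

$$V_t=V_{t_J}+\sum_{j=0}^{J-1}(V_{t_j}-V_{t_{j+1}})+(V_t-V_{t-1}).$$

The first and last terms are each given by one completed job. The $j$-th term of the sum is given by one or two completed jobs of level $j$. Pieces that end at a time $\tau\le0$ vanish. At most $2J+2$ jobs are involved, so by (8) the total error is at most $\varepsilon'N^{m-1}$.

*Distinct indices.* Let $R(r)$ be the number of values (2) that are at most $r$. For a partition $\pi$ of $\{1,\dots,m\}$, let $V_t^\pi$ count as $V_t$ does, but only over index tuples that are constant on each block of $\pi$. This is again a function of the type $V_t$, whose coefficients are the block sums of the $a_s$. Möbius inversion over partitions gives

$$R=\sum_\pi\mu(\pi)V_t^\pi,\qquad\mu(\pi)=\prod_{Z\in\pi}(-1)^{|Z|-1}(|Z|-1)!,$$

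and $\sum_\pi|\mu(\pi)|=m!$. Running the construction for every $\pi$ thus yields a function $\tilde R$ with

$$\|\tilde R-R\|\le\eta,\qquad \eta=\varepsilon N^{m-1}/2 .$$

It is a signed combination of the distribution functions of $O(\Lambda)$ sorted arrays, so it can be evaluated in $O(\Lambda^2)$ time.

*Selection.* The function $\tilde R$ need not be monotone. Since $2\eta<k\le(n)_m$, the inequalities

$$\tilde R(l)<k-\eta\le\tilde R(q)$$

hold for $l=-\infty$ and $q=+\infty$. Take the arrays in turn, and bisect among the entries strictly between $l$ and $q$, moving $l$ or $q$ so as to preserve these inequalities. After $O(\Lambda^2)$ evaluations no entry of any array lies in $(l,q)$. Then $\tilde R$ equals $\tilde R(l)$ on that interval, and in particular $q$ is finite.

For all $r<q$ we now have $R(r)<k$, so $q\le W_{(k)}$. Moreover, the integer $k-R(q)$ is at most $2\eta$, hence at most $E$. This gives $q\ge W_{(k-E)}$ and proves (3).

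*Cost.* We have $K_0=O(\Lambda/\varepsilon)$. In case (a), each of the $J+1$ levels costs $O(K_0L^7)$ per update, for a total of $O(L^9/\varepsilon)$. Case (b) follows in the same way. In case (c), level $j$ costs $O(2^{j/3}K_0^{4/3}\Lambda^{5/3})$ per update, and summing over $j$ gives the stated bound. Job $(j,\tau)$ is not used after time $\tau+2^{j+2}$. So only $O(1)$ jobs per level are stored, which gives the storage bound.

Finally, the input of a job is fixed before its random choices are made, and its guarantee is uniform in $r$. Each update or query depends on $O(\log N)$ jobs, which are determined by $t$ alone. The probability statements therefore follow from a union bound, also when updates depend on earlier answers. ∎

**Remark:** With $a_1=\dots=a_m=1$, Theorem 1 maintains the Hodges–Lehmann estimator and the medians of $m$-wise means, up to the rank error $E$. Nunkesser (2026) names the online computation of generalized medians with $m\ge3$ as a topic for future work.

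## 3. THE ESTIMATORS $Q_{n,m}$

The exponents in Theorem 1 do not depend on $m$, so we can afford longer contrasts than $x_i-x_j$. High efficiency and a 50% breakdown point are known to be compatible for M-estimators of scale (Croux 1994). Here we obtain both from one location-free order statistic, which is a U-quantile in the framework of Serfling (1984).

**Definition and breakdown point:** Let $m$ be even and $h\ge m$. Denote by $D^m_{(k)}$ the $k$-th smallest of the $(n)_m$ numbers

$$|x_{i_1}-x_{i_2}+\dots+x_{i_{m-1}}-x_{i_m}|,\qquad i_1,\dots,i_m\ \text{distinct}.$$

With $u=\Phi^{-1}(\tfrac12+2^{-m-1})$ we define

$$Q_{n,m}=\frac{1}{u\sqrt m}\,D^m_{((h)_m)}. \tag{9}$$

This estimator is affine equivariant, and $Q_{n,2}=Q_n$. Again there is a whole range of suitable ranks.

**Proposition 1.** *Suppose that the interpoint distances of the sample are nonzero and all different, and that*

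$$(h-1)_m+m(m-1)n^{m-2}<k\le(h)_m. \tag{10}$$

*Then $D^m_{(k)}$ stays bounded when fewer than $\lfloor(n+1)/2\rfloor$ observations are replaced, and stays bounded away from zero when fewer than $\lfloor n/2\rfloor$ are replaced. Its breakdown point is therefore maximal.*

*Proof.* In the first case at least $h$ original points remain. They give $(h)_m\ge k$ contrasts that are at most $m/2$ times the original range.

For the second case, choose $\delta>0$ such that $0$ and the original signed differences $x_i-x_j$ $(i\ne j)$ are all more than $2\delta$ apart. An interval of length $2\delta$ then contains $x_i$ for at most one $i$, and $x_i-x_j$ for at most one ordered pair with $i\ne j$. It contains $x_i+x_j$ for at most two such ordered pairs. Indeed, the sums over two different unordered pairs differ by a signed difference if the pairs overlap, and by a gap between two signed differences if they do not.

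Let $e\le h-2$ points be replaced. We count the tuples whose contrast is at most $\delta$ in absolute value.

- At most $(e)_m$ of them use no original point.
- At most $m(e)_{m-1}$ use exactly one, because its position and the other indices determine it.
- At most $2\binom m2n^{m-2}$ use two or more. To see this, fix the first two positions that hold original points, and the indices in all other positions.

Since $(e)_m+m(e)_{m-1}=(e+1)_m\le(h-1)_m$, the total is less than $k$. Hence $D^m_{(k)}>\delta$. ∎

A *version* of $Q_{n,m}$ is any number between the values of $D^m_{(k)}/(u\sqrt m)$ for the smallest and the largest $k$ in (10).

**Efficiency:** The next result covers all these versions, as well as those in (1).

**Proposition 2.** *Let $m$ be even and fixed, let the observations be i.i.d. gaussian with standard deviation $\sigma$, and let $k=2^{-m}(n)_m+O(n^{m-1})$. Then*

$$\sqrt n\left(\frac{D^m_{(k)}}{\sigma u\sqrt m}-1\right)\to N(0,v_m)\ \text{ in distribution},\qquad\frac12\le v_m\le\frac12+\frac{3e^{u^2}}{8(m^2-1)} .$$

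*The same limit holds for any statistic enclosed between two such order statistics.*

*Proof.* We may take the observations to be standard gaussian. A signed contrast $W$ is then $N(0,m)$. Put $p(r)=\Pr(|W|\le r)$ and $\xi=u\sqrt m$, so that $p(\xi)=2^{-m}$ and $\xi p'(\xi)=2u\varphi(u)$.

Let $\hat p(r)$ be the proportion of absolute contrasts that are at most $r$. It is a U-statistic of order $m$ with a bounded kernel. For $r_n=\xi(1+y/\sqrt n)$, the event $D^m_{(k)}\le r_n$ is the same as

$$\hat p(r_n)\ge k/(n)_m=2^{-m}+O(1/n).$$

The variance of a U-statistic is at most $m/n$ times that of its kernel. So $\hat p(r_n)-\hat p(\xi)$ has variance at most $(m/n)|p(r_n)-p(\xi)|=o(1/n)$. Hoeffding's (1948) central limit theorem for $\hat p(\xi)$ then gives

$$\sqrt n\,(\hat p(r_n)-2^{-m})\to N\big(2u\varphi(u)y,\ m^2\operatorname{var}g(x_1)\big),$$

where $g(x)=\Pr(|W|\le\xi\mid x_1=x)$. By symmetry, $g$ does not depend on the position of $x_1$ in $W$. This proves asymptotic normality with

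$$v_m=m^2\operatorname{var}g(x_1)\,/\,(2u\varphi(u))^2 .$$

To evaluate this, expand the indicator of $|Z|\le u$, where $Z=W/\sqrt m$, in the Hermite polynomials $H_j=(-1)^j\varphi^{(j)}/\varphi$. Only even $j$ occur, with coefficients $\theta_j/j!$, where $\theta_j=\int_{-u}^u\varphi^{(j)}$. For even $j$, the conditional mean of $H_j(Z)$ given $x_1$ is $m^{-j/2}H_j(x_1)$. By orthogonality,

$$\operatorname{var}g(x_1)=\sum_{j=2,4,\dots}\frac{\theta_j^2}{j!\,m^j}.$$

Since $\theta_2=-2u\varphi(u)$, the first term contributes exactly $1/2$ to $v_m$.

For even $j$, Fourier inversion gives $|\varphi^{(j)}|\le(j-1)!!\,\varphi(0)$, and so $|\theta_j|\le2u\,(j-1)!!\,\varphi(0)$. Also $((j-1)!!)^2/j!\le3/8$ for even $j\ge4$, and $\varphi(0)^2/\varphi(u)^2=e^{u^2}$. The remaining terms thus contribute at most

$$\tfrac38e^{u^2}(m^{-2}+m^{-4}+\dots)=\frac{3e^{u^2}}{8(m^2-1)}.$$

The last assertion follows by squeezing the distribution functions. ∎

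The gaussian efficiency is $1/(2v_m)$. Since $u<0.32$, we have $e^{u^2}<4/3$, so the efficiency is at least $1-1/m^2$. For $m\ge4$ we have $u<0.08$, which gives the following lower bounds.

| $m$ | 4 | 6 | 8 |
|---|---|---|---|
| efficiency at least | 95.2% | 97.8% | 98.8% |

**Computation of $Q_{n,m}$:** Applying the Johnson–Mizoguchi method to two arrays of half-sums takes order $n^{m/2}\log n$ time, even if repeated indices are permitted. Theorem 1 is much faster.

**Corollary 2.** *Fix an even $m$, and let $n$ be large enough. For $b$-bit integer data, a version of $Q_{n,m}$ can be computed without error in $O(n(b+\log n)^9)$ time and updated in $O((b+\log n)^9)$ time, both with high probability. For real data, a version is obtained with high probability in $O(n^{4/3}\log^3n)$ time and updated in $O(n^{1/3}\log^3n)$ time.*

*Proof.* Interchanging $i_1$ with $i_2$, $i_3$ with $i_4$, and so on, pairs off the tuples and reverses the sign of the contrast. Hence $D^m_{(k)}=W_{((n)_m/2+\lceil k/2\rceil)}$ for the coefficients $(1,-1,\dots,1,-1)$.

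Apply Theorem 1 with $N=n$ and $\varepsilon=2^{-m}$. It returns a number between $D^m_{((h)_m-2E)}$ and $D^m_{((h)_m)}$, where $2E\le2^{1-m}n^{m-1}$. The number of ranks in (10) is

$$m(h-1)_{m-1}-m(m-1)n^{m-2}\sim m\,2^{1-m}n^{m-1},$$

which exceeds $2E$ for large $n$. A single sample is handled by $n$ insertions. ∎

**Remark:** The restriction to integers does not conflict with the gaussian model. Rounding a standard gaussian sample to multiples of $n^{-6}$ changes each contrast by $O(n^{-6})$, so Proposition 2 is unaffected. With probability tending to one, the rounded data need $O(\log n)$ bits. They also satisfy the hypothesis of Proposition 1, since each of the $O(n^4)$ possible coincidences has probability $O(n^{-6})$.

The higher efficiency does have a price. The influence function is $m(2^{-m}-g(x))/(2u\varphi(u))$, whose supremum is slightly larger than $m$. Small values of $m$ are therefore preferable when bias is the main concern.

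## 4. COMPUTATION TIMES

Table 1 compares the bounds. The last three rows also apply to $Q_{n,m}$ for fixed $m$ and large $n$.

Table 1: Time per shift of a window of length $n$, for $Q_n$.

| method | data | answer | time |
|---|---|---|---|
| Croux and Rousseeuw (1992) | real | exact | $O(n\log n)$ |
| Cafaro et al. (2021) | real | exact | $O(n)$ |
| Theorem 1(c) | real | satisfies (1) with high probability | $O(n^{1/3}\log^3n)$ |
| Theorem 1(b) | $O(\log n)$-bit integers | always satisfies (1) | $2^{O(\sqrt{\log n\log\log n})}$ |
| Theorem 1(a) | $O(\log n)$-bit integers | always satisfies (1) | $O(\log^9n)$ with high probability |

We have not tried to minimize the logarithmic factors, and we do not claim a gain at the window lengths in common use.

It remains to ask whether polylogarithmic time needs a tolerance as large as that in (1). In the 3SUM-Indexing problem, one preprocesses two sets $A$ and $B$ of $s$ integers with $O(\log s)$ bits, in order to decide whether a given number lies in $A+B$. It is conjectured that polylogarithmic query time requires storage $s^{2-o(1)}$ (Goldstein et al. 2017; see also Golovnev et al. 2020). The subquadratic 3SUM algorithm of Alman and Vassilevska Williams (2026) does not refute this conjecture.

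**Proposition 3.** *Let $0<\alpha<1$, $k=\binom h2$ and $E=\lfloor n^{1-\alpha}\rfloor$. Suppose that samples of up to $n$ integers of $O(\log n)$ bits can be maintained, with polylogarithmic update and query time, so as to return a number in $[D_{(k-E)},D_{(k)}]$ whenever the sample size is $n$. Then 3SUM-Indexing can be solved with polylogarithmic query time and with preprocessing time and storage $s^{2/(1+\alpha)}(\log s)^{O(1)}$. If the hypothesis holds with high probability, so does the conclusion.*

*Proof.* Let $A,B\subset[0,U)$ with $U=s^{O(1)}$. Put

$$\rho=\lfloor(6s)^{(1-\alpha)/(1+\alpha)}\rfloor+1,\qquad p=s\rho,\qquad n=6p,\qquad H=3Un .$$

Then $E<\rho^2$ and $n=O(s^{2/(1+\alpha)})$.

The sample contains $\rho$ copies of $H+x$ for each $x\in A$, and $\rho$ copies of $-y$ for each $y\in B$. The distances between these two groups are the numbers $H+x+y\in[H,H+2U)$, with $\rho^2$ copies for each pair $(x,y)$. The $p(p-1)$ distances within the groups are smaller than $H$. The other $4p$ points are initially *idle*, at $12H,14H,16H,\dots$

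For $0\le v<w\le3p$, move $w$ idle points to $5H+3Uj$ for $j=1,\dots,w$, and move one more to $4H+3Uv+U$. The distance from this last point to the $j$-th is $H+3U(j-v)-U$. It is below $H$ for $j\le v$, and at least $H+2U$ otherwise. The sample now has exactly

$$p(p-1)+\binom w2+v \tag{11}$$

distances below $H$. Its only distances in $[H,H+2U)$ are the numbers $H+x+y$.

Let $1\le i\le s^2$. Since $0<k-i\rho^2-p(p-1)<k=\binom{3p+1}{2}$, we can choose $w$ and $v$ so that (11) equals $k-i\rho^2$. As $E<\rho^2$, both $D_{(k-E)}$ and $D_{(k)}$ then equal $H$ plus the $i$-th smallest element of $A+B$.

During preprocessing we insert the initial sample and make the moves for $j=1,\dots,3p$ in turn. We record every write to memory together with its time. This takes $O(n)$ updates, and any earlier memory state can afterwards be read with logarithmic overhead.

To find the $i$-th smallest sum, we start from the state after $w$ moves and simulate the one remaining move and a query, keeping new writes in scratch storage. Bisection on $i$ then decides membership in $A+B$. ∎

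Under the conjecture, the range of ranks that preserves the maximal breakdown point of $Q_n$ is therefore, up to a factor $n^{o(1)}$, the shortest one that permits polylogarithmic updating. We leave open whether polylogarithmic time is attainable deterministically, or for arbitrary real data.
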